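\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rsq}{R_{\mathrm{sq}}}
\newcommand{\dE}{d_{\mathrm E}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\yh}{\widehat y}
\newcommand{\fs}{f^\star}
\newcommand{\sign}{\operatorname{sign}}

\title{The Computational Price of Additive Corruption\\ in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual bandits with a constant number of actions, a learner with unlimited computation pays only $O(C)$ extra regret for a total corruption of $C$. Known efficient algorithms pay either $\sqrt{CT}$, where $T$ is the number of rounds, or $C$ times a dimension. We show that this difference is inherent. For algorithms that access a function class of eluder dimension $\dE$ through regression oracles, the worst-case price of corruption is
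\[
\widetilde\Theta\big(\min\{\sqrt{\dE}\,C,\ \sqrt{CT}\}\big).
\]
The lower bound is unconditional. It allows superpolynomially many adaptive oracle calls with arbitrary convex losses, and it holds for two actions, i.i.d.\ contexts and known $C$. The upper bound is attained by a new algorithm that allows adversarial contexts and unknown $C$. A gap also persists without oracles. For two-action linear contextual bandits, a polynomial-time algorithm with regret $\otil(\mathrm{poly}(d)\sqrt T+C)$ would solve $N$-dimensional learning parity with noise in time $2^{\otil(N^{2/3})}$. The best known running time is $2^{O(N/\log N)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A corruption-robust learner should lose little when an adversary alters a small part of its feedback. The usual goal is the uncorrupted regret plus a term linear in the total corruption $C$. This goal has been reached for multi-armed bandits \citep{lykouris2018,gupta2019} and for tabular reinforcement learning \citep{wei2022}.

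With function approximation, \citet{wei2022} found an obstacle. Their algorithms based on least squares pay as much as $\sqrt{CT}$, and a one-dimensional example shows that widening the confidence set does not help. They obtained a term linear in $C$ for linear contextual bandits through a computationally inefficient method. They asked whether it could be made efficient, and whether a linear term is possible for general function classes. \citet{he2022} and \citet{ye2023} then showed that least squares can be repaired by down-weighting uncertain samples. The repair multiplies $C$ by the dimension $d$, or by the eluder dimension $\dE$ for a general class. The eluder dimension can exceed $T$ even for simple classes, and the published guarantee is then $\sqrt{CT}$ again \citep{foster2020adapting,qin2026}.

When there are few actions, neither loss has a statistical cause. Running exponential weights on the greedy policies of a class $\F$ gives regret $\otil(\sqrt{T\log|\F|}+C)$, in time proportional to $|\F|$. There is also no such loss under uniform misspecification of size $\epsilon$, where a reduction to regression already pays only $O(\epsilon T)$ \citep{foster2020beyond}. This leaves a basic question: \emph{what does corruption cost a learner that has to be computationally efficient?}

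We answer it, up to logarithmic factors, in the standard model of efficiency for general classes, where the learner reaches $\F$ through regression oracles. The cost is $\min\{\sqrt{\dE}\,C,\sqrt{CT}\}$. The lower bound (Theorem~\ref{thm:lower}) covers every way of reweighting, filtering or relabeling the data, and every convex loss. For instance, at $C=\sqrt T$ there are classes on which the regret can be $\otil(\sqrt T)$, while every algorithm making polynomially many regression calls suffers $\Omega(T^{3/4})$. Thus the eluder dimension, which is statistically unnecessary here, governs the computational price of robustness. The upper bound (Theorem~\ref{thm:upper}) improves the coefficient $\dE$ to $\sqrt{\dE}$ in the corruption model of \citet{wei2022}. It adds a filter to SquareCB \citep{foster2020beyond} that decides which samples the regression oracle sees.

\paragraph{Extension to the linear class}
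An oracle lower bound does not constrain algorithms that exploit the structure of a particular class. We therefore also study the most basic explicit class. Assume that learning parity with noise (LPN) in dimension $N$ cannot be solved in time $2^{N^{1-\Omega(1)}}$. Then, for every $\eta>0$, no polynomial-time algorithm for two-action linear contextual bandits has regret
\[
\mathrm{poly}(d)\,T^{1-\Omega(1)}+2^{(\log dT)^{1-\eta}}\,C
\]
(Theorem~\ref{thm:lpn} and Corollary~\ref{cor:lpn}). In the same problem, misspecification is handled in polynomial time with no dimension factor. In this sense corruption is computationally harder than misspecification.

Table~\ref{tab} summarizes the results. Appendix~\ref{app:related} discusses earlier work and the techniques that we borrow.

\begin{table}[t]
\centering\small
\caption{The corruption term in the regret, for a constant number of actions and up to logarithmic factors. $^\dagger$These results assume that $C$ is known, and also hold against an adversary who sees the current action.}\label{tab}
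\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Setting & Result & Corruption term & Computation\\\hline
General class & \citet{beygelzimer2011} & $C$ & enumerates $\F$\\
 & \citet{foster2020adapting} & $\sqrt{CT}$ & regression oracle\\
 & \citet{ye2023}$^\dagger$ & $\dE C$ & optimizes over confidence sets\\
 & \textbf{Theorem~\ref{thm:upper}} & $\min\{\sqrt{\dE}C,\sqrt{CT}\}$ & regression oracles\\
 & \textbf{Theorem~\ref{thm:lower}} & $\Omega(\min\{\sqrt{\dE}C,\sqrt{CT}\})$ & regression oracles\\\hline
Linear class & \citet{beygelzimer2011} & $C$ & exponential time\\
 & \citet{he2022}$^\dagger$ & $dC$ & polynomial time\\
 & \textbf{Corollary~\ref{cor:lpn}} & $2^{(\log dT)^{1-\eta}}C$ is impossible & polynomial time, under LPN\\\hline
\end{tabular}
\end{table}

\section{Problem Setting}\label{sec:setting}

There are $K$ actions, a context set $\mathcal X$, and a finite class $\F$ of functions $\mathcal X\times[K]\to[-1,1]$. The uncorrupted mean reward is an unknown $\fs\in\F$. In round $t$, the environment uses the history to choose a context $x_t$ and corrupted means $\mu_t:[K]\to[-1,1]$. The learner sees $x_t$, chooses an action $a_t$, and receives a reward $r_t\in[-1,1]$ with conditional mean $\mu_t(a_t)$. Define
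\[
c_t=\max_a|\mu_t(a)-\fs(x_t,a)|,\qquad C_t=\sum_{s\le t}c_s,\qquad
\Reg(T)=\sum_{t\le T}\Big(\max_a\fs(x_t,a)-\fs(x_t,a_t)\Big).
\]
The total corruption is \emph{at most $C$} if $C_T\le C$ almost surely. Up to rescaling rewards, this is the model of \citet{wei2022} with their measure $C^{\mathsf a}$. The adversary does not see $a_t$ before choosing $\mu_t$.

\paragraph{The statistical benchmark}
Run Exp4.P \citep{beygelzimer2011} on the greedy policies of $\F$. With probability $1-\delta$, its realized reward is within $O(\sqrt{KT\log(|\F|/\delta)})$ of that of every such policy. Passing from realized rewards to the means $\mu_t$, and then to $\fs$, gives $\Reg(T)\le\otil(\sqrt{KT\log|\F|})+2C$. For a $d$-dimensional linear class, a $1/T$-net of the parameters gives $\otil(\sqrt{KdT})+2C$.

\paragraph{Eluder dimension}
Following \citet{russo2013}, $\dim(\F,\epsilon)$ is the largest length of a sequence $z_1,z_2,\dots$ of context-action pairs with the following property. For some $\epsilon'\ge\epsilon$ and every $i$, there are $f_i,f_i'\in\F$ with
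\begin{equation}\label{eq:eluder}
|f_i(z_i)-f_i'(z_i)|>\epsilon',\qquad \sum_{j<i}(f_i(z_j)-f_i'(z_j))^2\le\epsilon'^2 .
\end{equation}

\paragraph{Other notation}
Logarithms are natural, and $\otil$ hides factors polylogarithmic in $K$, $T$, $d$ and $1/\delta$.

\subsection{Two Ways to Access the Class}

An \emph{oracle learner} may compute without limit, but it learns about $\F$ only through the following two oracles, which are part of the instance.

The \emph{offline oracle} receives any finite list of context-action pairs $z_i$ and convex losses $\ell_i:[-1,1]\to\mathbb R$. It returns a minimizer of $\sum_i\ell_i(f(z_i))$ over $f\in\F$, breaking ties by a fixed order. The learner may evaluate the returned function anywhere, free of charge. The points and losses need not come from observed data. Weighted least squares, absolute loss, Huber loss and logistic loss are special cases.

The \emph{online oracle} receives a list $(z_1,y_1),\dots,(z_{m-1},y_{m-1})$, with $m\le T$ and $y_i\in[-1,1]$, together with a point $z_m$. It deterministically returns a prediction $\yh_m\in[-1,1]$. For some $\Rsq\ge1$, on every sequence,
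\begin{equation}\label{eq:online}
\sum_{i\le m}(\yh_i-y_i)^2\le\min_{f\in\F}\sum_{i\le m}(f(z_i)-y_i)^2+\Rsq .
\end{equation}
The exponentially weighted average over $\F$ achieves $\Rsq=8\log|\F|$, because the square loss is $\frac18$-exp-concave on this range \citep[Section~3.3]{cesa2006}.

\section{A Lower Bound for All Oracle Learners}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $T,M\ge1$ be integers, $\Lambda=\log^2(2MT)$, $1\le C\le T$ and $\dE\ge c_0\Lambda$. There is a distribution over instances with two actions and i.i.d.\ contexts such that:
\begin{enumerate}
\item Every instance has $\log|\F|\le c_0\Lambda$, $\Rsq\le c_0\Lambda$, $\sup_{\epsilon>0}\dim(\F,\epsilon)\le\dE$, and total corruption at most $C$.
\item Every oracle learner that makes at most $M$ calls satisfies, with probability at least $1/4$,
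\[
\Reg(T)\ge\tfrac1{128}\min\big\{\sqrt{\dE}\,C,\ \sqrt{CT}\big\}.
\]
\end{enumerate}
\end{theorem}

The learner may know all the parameters. For quasi-polynomial $M$, the statistical benchmark on these instances is $\otil(\sqrt T)+2C$. Without corruption, the same oracles give regret $\otil(\sqrt T)$.

\subsection{The Instance}\label{sec:instance}

In Appendix~B of \citet{wei2022}, a few corrupted rounds with large features outweigh many clean rounds with small features. A learner can defeat that example by discounting the large features. We use the same cancellation, but we hide which rounds are the large ones. Set
\[
\gamma^2=\max\Big\{\frac{C}{16T},\frac{16}{\dE}\Big\}\le\frac1{16},\quad
\varepsilon=\frac{\gamma^2}{1+\gamma^2},\quad
T_0=\Big\lfloor\frac{C}{16\gamma^2}\Big\rfloor,\quad n=16T^2,\quad s=\lceil32\log(64MT)\rceil .
\]
Contexts are uniform on $[n]$ and the actions are $\pm1$. Every function has the form $f(x,a)=a f(x)$, so we identify it with a vector in $[-1,1]^n$.

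\paragraph{The true function}
The values $\fs(x)$ are independent. Each has a uniform sign and an independent magnitude, which is $1$ with probability $\varepsilon$ and $\gamma$ otherwise. We call $x$ a \emph{spike} if the magnitude is $1$.

\paragraph{The corruption}
Action $a$ receives reward $ay_t$ with $y_t\in\{\pm1\}$. Without corruption, $y_t$ has mean $\fs(x_t)$. During the first $T_0$ rounds, the adversary flips $y_t$ at every spike, as long as its budget allows. Each flip costs $2$. If every spike is flipped, then
\begin{equation}\label{eq:cancel}
\E[y_t\fs(x_t)]=(1-\varepsilon)\gamma^2-\varepsilon=0 .
\end{equation}

\paragraph{The decoys}
For each $J\subseteq[n]$ with $|J|\le s$, draw $\lceil3n^2e^{2s}\rceil$ independent uniform vectors $\sigma\in\{\pm1\}^n$. Each defines a \emph{$J$-decoy}, which equals $\sigma_x$ for $x\in J$ and $\gamma\sigma_x$ elsewhere. Let $\F_0$ be the family of all decoys, drawn independently of $\fs$. Let $\F=\F_0\cup\{\fs\}$, with $\fs$ last in the tie-breaking order. Then $\log|\F|=O(s\log n)=O(\Lambda)$.

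We call $\F_0$ \emph{rich} if the following holds for every $J$ with $|J|\le s$. For every sign pattern on $J$, and every halfspace $H\subseteq\{\pm1\}^{[n]\setminus J}$ of uniform measure at least $e^{-s}$, some $J$-decoy has that pattern on $J$ and has its remaining signs in $H$.

\begin{lemma}\label{lem:class}
If $c_0$ is large enough, then with probability at least $31/32$ the family $\F_0$ is rich and $\sup_{\epsilon>0}\dim(\F,\epsilon)\le\dE$.
\end{lemma}

\subsection{Convex Losses Do Not Find the True Function}

By \eqref{eq:cancel} and symmetry, each value of $\fs$ still has mean zero after the labels are revealed. The next lemma shows that this is enough to hide $\fs$ from every offline query, even when the query is designed with full knowledge of the decoys.

\begin{lemma}\label{lem:key}
Fix a rich $\F_0$. Let $X_1,\dots,X_n$ be independent, with values in $\{\pm\gamma,\pm1\}$, $\E X_x=0$ and $\Pr(|X_x|=1)\le\gamma^2$. For any convex $\ell_1,\dots,\ell_n$, the objective $\Psi(f)=\sum_x\ell_x(f(x))$ satisfies
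\[
\Pr\Big(\Psi(X)<\min_{f\in\F_0}\Psi(f)\Big)\le2e^{-s/32}.
\]
\end{lemma}

A convex loss lies above its secant outside $[-\gamma,\gamma]$, which reduces the lemma to linear objectives. A linear objective of $X$ only fluctuates around zero, and the decoys realize larger fluctuations. A few spikes may carry a large weight, and these are copied exactly through the set $J$. It follows that the oracle answers do not depend on $\fs$, so the learner guesses on each new context. This costs about $\gamma T_0$. Appendix~\ref{app:lower} contains the proofs.

The labels do carry information about $\fs$. Indeed $\E[y_t\sign\fs(x_t)]\ge\gamma/2$, so $O(\gamma^{-2}\log|\F|)$ samples identify $\fs$ as the maximizer of $\sum_ty_t\sign f(x_t)$. This objective is a classification query, and it is not convex.

\section{A Matching Algorithm}\label{sec:upper}

In this section $K$ is arbitrary, and the contexts may be chosen adaptively. The learner knows $\Rsq$ and a number $\dE\ge\max\{1,\dim(\F,1/(2\sqrt{KT}))\}$.

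\subsection{Single Block Algorithm}

Algorithm~1 runs for $L\le T$ rounds and takes a guess $Z$ of the price of corruption. It selects actions as SquareCB does. The filter uses a score $u_t(a)$, which is large if some function that agrees with past predictions disagrees with the current one. The adversary cannot see the action, so its influence through action $a$ is proportional to the probability $q_t(a)$ that $a$ is both played and reported to the oracle. The filter caps this joint probability.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1} Filtered SquareCB

\smallskip
\textbf{Input:} block length $L$, guess $Z>0$, confidence $\delta$.

\textbf{Define:} $\iota=\log(2KT)$, \ $R=\Rsq+32\log\frac1\delta$, \ $\beta=R+\frac{Z^2}L$, \ $\theta=\frac{8Z}{\sqrt{\dE}}$, \ $\eta=\sqrt{KL\iota^3/\beta}$.

\smallskip
Start with an empty list. For $t=1,\dots,L$:
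\begin{enumerate}\itemsep1pt
\item For each $a$, get a prediction $\yh_t(a)$ at $(x_t,a)$ from the online oracle and the current list. Let $\hat a$ maximize $\yh_t$, and let $\Delta_t(a)=\yh_t(\hat a)-\yh_t(a)$.
\item Set $p_t(a)=1/(K+\eta\Delta_t(a))$ for $a\ne\hat a$, and give $\hat a$ the remaining probability.
\item With $\Phi_t(f)=\sum_{s<t}\sum_aq_s(a)(f(x_s,a)-\yh_s(a))^2$, define
\[
u_t(a)=\max_{f\in\F}\frac{|f(x_t,a)-\yh_t(a)|}{\beta+\Phi_t(f)} .
\]
Compute $\bar u_t(a)$, the least number of the form $2^j/(2\theta)$, $j=0,1,\dots$, that is at least $u_t(a)$.
\item Let $v_t$ be the largest $v\in(0,1]$ with $\sum_a\min\{p_t(a),v\}\,\bar u_t(a)\le1/\theta$. Set $q_t(a)=\min\{p_t(a),v_t\}$.
\item Play $a_t\sim p_t$. With probability $q_t(a_t)/p_t(a_t)$, append $((x_t,a_t),r_t)$ to the list.
\end{enumerate}
\end{minipage}}
\end{figure}

Step 3 needs no constrained optimization and no convexity of $\F$. For $\lambda>0$, we have $u_t(a)\le\lambda$ exactly when
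\[
\min_{f\in\F}\big\{\lambda\Phi_t(f)\pm(f(x_t,a)-\yh_t(a))\big\}\ge-\lambda\beta\quad\text{for both signs}.
\]
These are two offline calls with linear and quadratic losses. Since $u_t(a)\le2$, a round uses $O(K\log(2+Z))$ calls.

We call round $t\le L$ \emph{covered} if $\min\{\sqrt{\dE}\,C_t,\sqrt{LC_t}\}\le Z$. The first lemma says that the filter keeps the predictions accurate. The second says that it cannot discard too much.

\begin{lemma}\label{lem:est}
With probability at least $1-\delta$, every covered $t$ satisfies $\Phi_{t+1}(\fs)\le32\beta$.
\end{lemma}

\begin{lemma}\label{lem:filter}
If $\Phi_{t+1}(\fs)\le32\beta$, then $\sum_{s\le t}1/v_s=O(KL\iota^3)$.
\end{lemma}

\begin{lemma}\label{lem:block}
With probability at least $1-2\delta$, every covered $t$ satisfies
\[
\Reg(t)=O\big(\iota^{3/2}(\sqrt{KLR}+\sqrt K\,Z)\big).
\]
\end{lemma}

\subsection{Unknown Corruption}

If $C$ is known, take $L=T$ and $Z=\min\{\sqrt{\dE}\,C,\sqrt{CT}\}$. Otherwise, restart Algorithm~1 on blocks of doubling length and use it as the base algorithm of COBE, the model selection procedure of \citet{wei2022}. A single run adapts to both terms of the minimum.

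\begin{theorem}\label{thm:upper}
There is an oracle learner that does not know $C$, makes $O(K\log T)$ calls per round, runs in time $\mathrm{poly}(K,T)$ outside the oracles, and has the following guarantee. If the total corruption is at most $C\in[1,T]$, then with probability at least $1-\delta$,
\[
\Reg(T)=\otil\Big(\sqrt{KT\Rsq}+\sqrt K\min\big\{\sqrt{\dE}\,C,\ \sqrt{CT}\big\}\Big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. For constant $K$, the corruption term matches Theorem~\ref{thm:lower} for all $C$, $T$ and $\dE$, up to logarithmic factors.

\section{Hardness for Linear Contextual Bandits}\label{sec:lpn}

We now drop the oracles and measure running time. In round $t$ the actions are two vectors $\pm x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$. Their uncorrupted means are $\pm\langle w^\star,x_t\rangle$, where $\|w^\star\|_2\le1$.

Let $A\ge2$ be an integer and let $\alpha\ge1$ be a nondecreasing function. An \emph{$(A,\alpha)$-learner} receives $d\ge2$, $T$ and $C$, and runs in time $(dT)^A$. Whenever the total corruption is at most $C$, it guarantees
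\[
\E\,\Reg(T)\le d^AT^{1-1/A}+\alpha(dT)\,C .
\]

In the \emph{LPN problem} with dimension $N$ and bias $\zeta$, an algorithm may draw independent samples $(\mathbf a,o)$ at unit cost, where $\mathbf a$ is uniform in $\mathbb F_2^N$ and $o\in\{\pm1\}$. In the planted case, $\E[o\mid\mathbf a]=\zeta(-1)^{\langle\mathbf s,\mathbf a\rangle}$ for an unknown $\mathbf s$. In the null case, $o$ is uniform and independent of $\mathbf a$. The algorithm must identify the case with probability at least $2/3$. A solver for one bias also handles any larger known bias, since noise can be added. For constant $\zeta<1$, the best known running time is $2^{O(N/\log N)}$ \citep{blum2003}.

\begin{theorem}\label{thm:lpn}
For every $A$ there is a constant $Q$ with the following property. Suppose that an $(A,\alpha)$-learner exists. Then for all positive integers $N,B$ with
\begin{equation}\label{eq:cond}
\alpha\big(2^{QN/B}\big)\le2^{N/B^3}/Q,
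\end{equation}
LPN with dimension $N$ and bias $2^{-\lceil N/B\rceil}$ can be solved in time $2^{QN/B}$.
\end{theorem}

\begin{corollary}\label{cor:lpn}
Suppose that an $(A,\alpha)$-learner exists.
\begin{enumerate}
\item If $\alpha(y)=\mathrm{polylog}(y)$, then LPN with constant bias can be solved in time $2^{O(N^{2/3}\log^{1/3}N)}$.
\item If $\alpha(y)=O(2^{(\log y)^{1-\eta}})$ for some $\eta\in(0,1)$, then it can be solved in time $2^{O(N^{2/(2+\eta)})}$.
\item If $\alpha(y)=y^{o(1)}$, then for every fixed $B$ and all large $N$, LPN with bias $\zeta=2^{-\lceil N/B\rceil}$ can be solved in time $\zeta^{-Q}$, where $Q$ does not depend on $B$.
\end{enumerate}
\end{corollary}

We know of no algorithm with the property in part 3. Under the hypothesis that none exists, every polynomial-time learner pays $(dT)^{\Omega(1)}$ per unit of corruption for infinitely many problem sizes.

The reduction starts from a low-degree polynomial, which becomes a linear function after a feature expansion. A perturbation that is exponentially smaller in $L_1$ norm removes all its Fourier coefficients up to a much higher degree. For $z\in\{\pm1\}^k$, write $z_S=\prod_{i\in S}z_i$ and $e_r(z)=\sum_{|S|=r}z_S$. Write $\widehat g(S)=\E[g(z)z_S]$ for uniform $z$.

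\begin{lemma}\label{lem:witness}
Let $B,r\ge1$ be integers, $k=400B^2r$ and $D=Br$. There is a function $h:\{\pm1\}^k\to\mathbb Q$, computable in time $2^{O(k)}$, such that $g=e_r-h$ has $\widehat g(S)=0$ for all $|S|\le D$, and
\[
\E|h|\le2(3B)^r,\qquad \E|e_r|\ge(6B)^r .
\]
\end{lemma}

We take the true reward proportional to $e_r$ and the corruption proportional to $-h$. Each bit $z_i$ is a parity of the LPN secret, selected by a short block of the context. Any $r$ blocks have few joint values, which keeps the feature dimension small. Any $D+1$ blocks can express every parity of the secret, so each surviving Fourier term of $g$ can be simulated from one LPN sample. The proofs are in Appendix~\ref{app:lpn}.

\section{Conclusions and Future Work}

With few actions, additive corruption needs no dimension factor statistically, but it does for efficient learners. We determined this factor for regression oracles, and showed under LPN that it is superpolylogarithmic for the linear class. Several questions remain.
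\begin{itemize}
\item Theorem~\ref{thm:lower} uses two actions. We have not shown that the factor $\sqrt K$ in the corruption term of Theorem~\ref{thm:upper} is necessary.
\item Theorem~\ref{thm:lpn} is conditional and does not determine an exponent. What is the best coefficient achievable in polynomial time for the linear class with few actions and arbitrary contexts?
\item Is there an explicit class with polynomial-time regression for which the full $\sqrt{CT}$ lower bound follows from a standard hardness assumption?
\end{itemize}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Corrupted bandits with function approximation}
\citet{he2022} and \citet{ye2023} obtain the terms $dC$ and $\dE C$ against an adversary who sees the current action. Against that adversary, $dC$ is statistically necessary \citep{bogunovic2021}. For the adversary studied here, \citet{liu2024} obtain $\sqrt d\,C$ in linear bandits with a fixed action set, which is statistically optimal when the set is large. Our lower bounds concern two actions, where the statistical coefficient is constant.

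\paragraph{Regression oracles}
Reductions from contextual bandits to regression were developed by \citet{foster2018}, \citet{foster2020beyond} and \citet{simchi2022}. \citet{foster2020adapting} pay for the root mean square of the misspecification, and observe that this gives $\sqrt{CT}$ under corruption. \citet{qin2026} absorb $C$ into the regression error, with the same effect. Theorem~\ref{thm:lower} shows that this dependence cannot be improved for general classes. Hiding one function behind an optimization oracle is a familiar way to prove lower bounds; see \citet{hazan2016}.

\paragraph{Sources of the algorithm}
The action distribution is due to \citet{abe1999} and \citet{foster2020beyond}. The filter adapts the uncertainty weights of \citet{he2022} and \citet{ye2023}. Implementing weights by randomly withholding samples follows \citet{foster2020adapting}, and computing confidence widths through regression follows \citet{foster2018}. \citet{jia2024} combine SquareCB with eluder arguments to obtain variance-dependent bounds. The adaptation to unknown $C$ uses the theorem of \citet{wei2022} as a black box.

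\paragraph{Limits of convex losses}
\citet{long2010} show that label noise defeats convex potential boosters. \citet{chen2021} prove a lower bound for convex M-estimators under Huber contamination, where the corrupted rounds are random. Appendix~B of \citet{wei2022} rules out least squares with widened confidence sets. These results concern particular families of procedures. Theorem~\ref{thm:lower} allows arbitrary computation between adaptively chosen convex queries.

\paragraph{Hardness of agnostic learning}
Noisy parities have been used to prove hardness of agnostically learning halfspaces, for example by \citet{kalai2008} and \citet{daniely2016}. We share with the latter the step that turns a polynomial into a linear function. In our problem the conditional mean itself must be close to a linear function, which is a more restrictive promise. Functions with no low-degree Fourier coefficients that are close to a target in $L_1$ were studied by \citet{dachman2015}. Writing a uniform LPN query as a sum of a few vectors from a small set is related to \citet{bogdanov2019}.

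\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
\emph{Richness.} By Sauer's lemma, a cube of dimension at most $n$ has at most $2^{(n+1)^2}$ halfspaces. Hence there are at most $3^n2^{(n+1)^2}\le e^{2n^2}$ choices of $J$, a sign pattern on $J$, and $H$. A single $J$-decoy serves a given choice with probability at least $2^{-s}e^{-s}\ge e^{-2s}$. All the $J$-decoys fail with probability at most $e^{-3n^2}$. So $\F_0$ is rich except with probability $e^{-n^2}\le1/64$.

\emph{Eluder dimension.} Let $P$ be the number of functions drawn, including $\fs$. Their sign vectors are independent and uniform. Let $m=\lfloor\dE/2\rfloor$ and $k=\lceil32\log n\rceil$. For large $c_0$ we have
\[
m\ge64\log P,\qquad k^2\le\dE/2,\qquad \gamma^{-2}\le\dE/16\le m/4 .
\]

Suppose that some sequence satisfying \eqref{eq:eluder} is longer than $\dE$. Its contexts are distinct, because $|f(x,a)-f'(x,a)|$ does not depend on $a$. Let $S$ be the set of its first $m$ contexts, and consider the next $k^2$ pairs $\{f_i,f_i'\}$. These pairs are distinct: pair $i$ differs by more than $\epsilon'$ at $z_i$, while every later pair differs by at most $\epsilon'$ there.

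Each of these pairs has squared distance at most $\epsilon'^2<4$ on $S$. A sign disagreement contributes at least $4\gamma^2$, so each pair has at most $m/4$ sign disagreements on $S$. Finally, a graph with $k^2$ edges contains a forest with $k$ edges, since a component with $v$ vertices has at most $(v-1)^2$ edges.

Now fix $S$ and a forest with $k$ edges on the $P$ functions. The coordinatewise products of sign vectors along its edges are independent and uniform. By Hoeffding's inequality, all $k$ edges have at most $m/4$ disagreements with probability at most $e^{-mk/8}$. A union bound gives failure probability at most $n^mP^{2k}e^{-mk/8}\le e^{-mk/16}\le1/64$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Reduction to a halfspace.} Let $u\mapsto\ell_x^0-\theta_xu$ be the affine function that agrees with $\ell_x$ at $\pm\gamma$. By convexity, $\ell_x(u)\ge\ell_x^0-\theta_xu$ for $|u|\ge\gamma$. Let $J$ be any set of at most $s$ spikes of $X$. If $f$ is a $J$-decoy with signs $\sigma$ that agrees with $X$ on $J$, then
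\[
\Psi(X)-\Psi(f)\ge\sum_{x\notin J}\theta_x(\gamma\sigma_x-X_x).
\]
By richness, it suffices to find such a set $J$ for which
\[
H=\Big\{\sigma\in\{\pm1\}^{[n]\setminus J}:\ \gamma\sum_{x\notin J}\theta_x\sigma_x\ge\sum_{x\notin J}\theta_xX_x\Big\}
\]
has measure at least $e^{-s}$. This goal and the hypotheses on $X$ are unchanged if we negate both $\theta_x$ and $X_x$, or multiply $\theta$ by a positive number. So we may assume $\theta_x\ge0$ and choose the scale of $\theta$.

Suppose that at most $s$ of the $\theta_x$ are nonzero. Let $J$ be the set of spikes among these coordinates. Then $H$ contains every $\sigma$ that matches the signs of $X$ on the rest of them, so its measure is at least $2^{-s}$. From now on, assume that more than $s$ of the $\theta_x$ are nonzero.

\emph{A threshold that the decoys reach.} Define
\[
I(b)=b\tanh b-\log\cosh b=\int_0^b\frac{u}{\cosh^2u}\,du\ \ge\ \frac{b^2}{2\cosh^2b}.
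\]
This function increases from $0$ to $\log2>1/2$. We can therefore scale $\theta$ so that the numbers $b_x=8\gamma\theta_x$ satisfy $\sum_xI(b_x)=s/2$.

Let $Y(\sigma)=\sum_x(b_x\sigma_x-\log\cosh b_x)$. Then $e^{Y}$ is the density of a product distribution on $\{\pm1\}^n$ with respect to the uniform one. Under this distribution, $Y$ has mean $s/2$ and variance $\sum_xb_x^2/\cosh^2b_x\le s$. Since $s\ge32$, Chebyshev's inequality gives $Y\in[s/4,3s/4]$ with probability at least $1/2$. Changing back to the uniform distribution,
\begin{equation}\label{eq:reach}
\Pr_\sigma\Big(\gamma\sum_x\theta_x\sigma_x\ge\tau\Big)\ge\tfrac12e^{-3s/4}\ge e^{-s},\qquad\text{where }\ \tau=\frac s{32}+\frac18\sum_x\log\cosh b_x .
\end{equation}

\emph{The set $J$.} Call $x$ \emph{heavy} if $\theta_x>1$, and let $J$ be the set of heavy spikes. Since $4\gamma\le1$, a heavy $x$ has $I(b_x)\ge I(4\gamma)\ge8\gamma^2/\cosh^21\ge3\gamma^2$. So there are at most $s/(6\gamma^2)$ heavy coordinates, and $\E|J|\le s/6$. By independence, $\Pr(|J|>s)\le(e/6)^s\le e^{-s/32}$.

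Let $\bar X_x=\gamma$ for $x\in J$, and $\bar X_x=X_x$ otherwise. These variables are independent. If $\sum_x\theta_x\bar X_x\le\tau$, then every $\sigma$ in the event of \eqref{eq:reach} satisfies
\[
\gamma\sum_{x\notin J}\theta_x\sigma_x\ge\tau-\gamma\sum_{x\in J}\theta_x\ge\sum_{x\notin J}\theta_xX_x ,
\]
so $H$ has measure at least $e^{-s}$. It remains to show that $\Pr(\sum_x\theta_x\bar X_x>\tau)\le e^{-s/32}$. By Markov's inequality, this follows from
\begin{equation}\label{eq:mgf}
\E e^{\theta_x\bar X_x}\le(\cosh8t)^{1/8},\qquad t=\gamma\theta_x .
\end{equation}

\emph{Proof of \eqref{eq:mgf}.} We have $\log\cosh v\ge v^2/4$ on $[0,2]$, and hence $e^{2t^2}\le(\cosh8t)^{1/8}$ for $0\le t\le1/4$.

If $x$ is not heavy, then $t\le1/4$, $\bar X_x=X_x$ and $|\theta_xX_x|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, together with $\E X_x=0$ and $\E X_x^2\le2\gamma^2$, we get $\E e^{\theta_xX_x}\le e^{2t^2}$.

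If $x$ is heavy, then $t>\gamma$ and $\bar X_x\in\{\pm\gamma\}$. Moreover, $\E\bar X_x=\E[\bar X_x-X_x]\le\gamma^2(1+\gamma)$. With $\rho=5\gamma/4$, this gives
\[
\E e^{\theta_x\bar X_x}\le\cosh t+\rho\sinh t .
\]
For $t\in[\gamma,1/4]$, the right side is at most $e^{t^2/2+\rho t}\le e^{2t^2}$. For $t\ge1/4$, its logarithmic derivative is $\tanh(t+\operatorname{artanh}\rho)$. This is at most $\tanh8t$, the logarithmic derivative of $(\cosh8t)^{1/8}$. So the inequality at $t=1/4$ extends to all larger $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The online oracle.} Given a list, look for its shortest prefix on which $\fs$ has strictly smaller square loss than every decoy. If there is none, predict with the exponentially weighted average over $\F_0$. Otherwise, predict with the exponentially weighted average over $\F$, restarted after that prefix.

Up to the end of the prefix, the best decoy is within $4$ of the best function in $\F$, since one example adds at most $4$ to a loss. Adding the guarantees for the two parts of the list shows that \eqref{eq:online} holds with $\Rsq=16\log|\F|+4$.

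\emph{An ideal run.} Consider the first $T_0$ rounds, and note that $1\le T_0\le T$. In the \emph{ideal run}, every spike is flipped regardless of the budget, both oracles answer as if the class were $\F_0$, and calls after the $M$-th are refused. We couple it with the real run by using the same randomness.

Each offline call has the form $\Psi(f)=\sum_x\ell_x(f(x))$ with convex $\ell_x$. Each online call determines at most $T$ objectives of this form, one for each prefix. The two runs coincide unless the flips cost more than $C$, or one of these at most $MT$ objectives of the ideal run has $\Psi(\fs)<\min_{\F_0}\Psi$.

The flips cost $2\varepsilon T_0\le C/8$ in expectation, so they exceed $C$ with probability at most $1/8$. The contexts $x_1,\dots,x_{T_0}$ are distinct except with probability $T^2/(2n)=1/32$.

Condition on distinct contexts, a rich $\F_0$, the learner's coins, and all $T_0$ labels of the ideal run. This fixes all the objectives. The values $\fs(x)$ remain independent. A label $y_t$ is uniform given $|\fs(x_t)|$, so each spike probability is still $\varepsilon\le\gamma^2$. By \eqref{eq:cancel},
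\[
\E[\fs(x_t)\mid y_t]=\E\fs(x_t)+y_t\,\E[y_t\fs(x_t)]=0 .
\]
Lemma~\ref{lem:key} therefore applies. The probability that $\fs$ beats every decoy on some objective is at most $2MTe^{-s/32}\le1/32$.

\emph{Regret.} In the ideal run, $a_t$ is determined by $\F_0$, the coins, the contexts and the earlier labels. Given distinct contexts, the events $a_t\ne\sign\fs(x_t)$ are thus independent and have probability $1/2$. With probability at least $1/2$, at least half of them occur, and each costs at least $2\gamma$. The regret is then at least
\[
\gamma T_0\ge\frac C{32\gamma}\ge\frac1{128}\min\{\sqrt{\dE}\,C,\sqrt{CT}\}.
\]
Later rounds cannot reduce it. The exceptional events, including that of Lemma~\ref{lem:class}, have total probability at most $\frac18+\frac3{32}<\frac14$. So with probability at least $1/4$, the real run has this regret and the conclusion of Lemma~\ref{lem:class} holds. Conditioning the distribution of instances on that conclusion proves the theorem.
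\end{proof}

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

Let $\E_t$ denote expectation given the history, $x_t$ and $\mu_t$. Write $e_t(a)=\yh_t(a)-\fs(x_t,a)$ and $V_t=\sum_aq_t(a)e_t(a)^2$, so that $\Phi_{t+1}(\fs)=\sum_{s\le t}V_s$. Note that $\sum_aq_t(a)\le1$ and $\beta\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If the sample of round $t$ is appended, let
\[
D_t=(\yh_t(a_t)-r_t)^2-(\fs(x_t,a_t)-r_t)^2=e_t(a_t)\big(\yh_t(a_t)+\fs(x_t,a_t)-2r_t\big).
\]
Otherwise let $D_t=0$. By \eqref{eq:online}, $\sum_{s\le t}D_s\le\Rsq$. Action $a$ is played and appended with probability $q_t(a)$, so
\[
|D_t|\le4,\qquad \E_tD_t^2\le16V_t,\qquad \E_tD_t\ge V_t-2c_t\sum_aq_t(a)|e_t(a)| .
\]
Hence $\E_te^{-D_t/32}\le\exp(-(\E_tD_t-V_t/2)/32)$. By Ville's inequality, with probability $1-\delta$ we have $\sum_{s\le t}(\E_sD_s-V_s/2)\le R$ for all $t$. On this event, $\Phi=\Phi_{t+1}(\fs)$ satisfies
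\begin{equation}\label{eq:self}
\Phi\le2R+4\sum_{s\le t}c_s\sum_aq_s(a)|e_s(a)| .
\end{equation}

Suppose that $\sqrt{\dE}\,C_t\le Z$, which means $8C_t\le\theta$. By the definition of $u_s$, we have $|e_s(a)|\le\bar u_s(a)(\beta+\Phi)$. Step 4 then gives $\sum_aq_s(a)|e_s(a)|\le(\beta+\Phi)/\theta$. So \eqref{eq:self} yields $\Phi\le2R+(\beta+\Phi)/2$, and $\Phi\le5\beta$.

Suppose instead that $LC_t\le Z^2$. By Cauchy--Schwarz and $c_s\le2$,
\[
4c_s\sum_aq_s(a)|e_s(a)|\le4c_s\sqrt{V_s}\le V_s/2+16c_s .
\]
So \eqref{eq:self} yields $\Phi\le4R+32C_t\le32\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
We use the following counting argument of \citet{russo2013}. Suppose that each point $z_i$ of a sequence has $f_i\in\F$ with
\[
|f_i(z_i)-\fs(z_i)|>\epsilon,\qquad\sum_{j<i}(f_i(z_j)-\fs(z_j))^2\le m\epsilon^2 .
\]
Then the sequence has length at most $(m+1)\dim(\F,\epsilon)$. To see this, keep $\lfloor m\rfloor+1$ bins, and put $z_i$ in a bin whose points contribute at most $\epsilon^2$ to the sum. Such a bin always exists, and every bin satisfies \eqref{eq:eluder}.

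We first show that
\begin{equation}\label{eq:potential}
\beta\sum_{s\le t}\sum_aq_s(a)u_s(a)^2=O(\dE\iota^3).
\end{equation}
Order the indices $i=(s,a)$ lexicographically, and write $z_i=(x_s,a)$, $q_i=q_s(a)$, and so on. Let $f_i$ attain the maximum in $u_i$, and set
\[
W_i=\beta+\Phi_s(f_i),\qquad\epsilon_i=|f_i(z_i)-\fs(z_i)|,\qquad\rho_i=q_i\epsilon_i^2/W_i\le4 .
\]
Since $u_i\le(\epsilon_i+|e_i|)/W_i$, we have $\beta q_iu_i^2\le2\rho_i+2q_ie_i^2/\beta$. The last terms sum to at most $64$, so it suffices to bound $\sum_i\rho_i$. Separating earlier rounds from the current one gives
\begin{equation}\label{eq:past}
\sum_{j<i}q_j(f_i(z_j)-\fs(z_j))^2\le2\Phi_s(f_i)+2\Phi_s(\fs)+4\le68W_i .
\end{equation}

The indices with $\rho_i\le1/(KT)$ contribute at most $1$ in total. All other indices have $q_i>1/(4KT)$ and $\epsilon_i>1/\sqrt{KT}$. Split them into $O(\iota^3)$ groups, on each of which
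\[
q_i\in(q,2q],\qquad\epsilon_i\in(\epsilon,2\epsilon],\qquad\rho_i\in(\rho,2\rho]
\]
for some $q$, $\rho$ and $\epsilon\ge1/(2\sqrt{KT})$. By \eqref{eq:past}, the sum of $(f_i(z_j)-\fs(z_j))^2$ over earlier indices $j$ in the group of $i$ is at most
\[
\frac{68W_i}q=\frac{68q_i\epsilon_i^2}{q\rho_i}\le\frac{544\epsilon^2}\rho .
\]
The group therefore has at most $(544/\rho+1)\dE$ members, and it contributes $O(\dE)$ to $\sum_i\rho_i$. This proves \eqref{eq:potential}.

If $v_s<1$, the constraint in Step 4 holds with equality. Since $\bar u_s(a)\le2u_s(a)+1/(2\theta)$, we get $\sum_aq_s(a)u_s(a)\ge1/(4\theta)$. Also $\sum_aq_s(a)\le Kv_s$. By Cauchy--Schwarz,
\[
1/v_s\le16K\theta^2\sum_aq_s(a)u_s(a)^2 .
\]
Summing over rounds and using \eqref{eq:potential} gives $\sum_{s\le t}1/v_s\le L+O(K\theta^2\dE\iota^3/\beta)$. Finally, $\theta^2\dE=64Z^2\le64L\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
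Fix a round, drop its index, and let $a^\star$ maximize $\fs(x,\cdot)$. The conditional expected regret of the round equals
\[
\sum_ap(a)\Delta(a)-\Delta(a^\star)+\sum_ap(a)e(a)-e(a^\star).
\]
The first sum is at most $K/\eta$. By the AM--GM inequality, every action satisfies
\[
|e(a)|\le\frac{\eta q(a)e(a)^2}4+\frac1{\eta q(a)}\le\frac{\eta V}4+\frac1{\eta p(a)}+\frac1{\eta v}.
\]
Moreover, $1/p(a^\star)\le K+\eta\Delta(a^\star)$. This also holds when $a^\star=\hat a$, because $p(\hat a)\ge1/K$. So the conditional expected regret is at most $\eta V/2+(3K+2/v)/\eta$.

By Lemmas~\ref{lem:est} and~\ref{lem:filter}, the sum of these quantities up to a covered round is
\[
O(\eta\beta+KL\iota^3/\eta)=O\big(\sqrt{KL\beta\iota^3}\big).
\]
By the maximal form of Azuma's inequality, with probability $1-\delta$ the regret exceeds this sum by at most $O(\sqrt{L\log(1/\delta)})$ at all times. The lemma follows from $L\beta=LR+Z^2$.
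\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Theorem~3 of \citet{wei2022}. Their framework allows the per-round corruption to be measured by any upper bound on the change in mean rewards. In our notation, the theorem reads as follows.

\begin{quote}
Let $\tilde c_t\in[c_t,c_{\max}]$ be determined before the learner randomizes in round $t$. Suppose that a base algorithm with input $(T,\delta,Z)$ has the following guarantee, for some $\beta_1,\beta_2,\beta_3\ge1$. With probability $1-\delta$, for all $t\le T$ with $\sum_{s\le t}\tilde c_s\le Z$, its realized reward up to round $t$ falls short of that of the optimal policy by at most $\sqrt{\beta_1t}+\beta_2Z+\beta_3$. Then COBE, given $\beta_1,\beta_2,\beta_3$ and $c_{\max}$, executes one copy of the base algorithm per round. With probability $1-\otil(\delta)$, it achieves
\[
\Reg(T)=\otil\Big(\sqrt{\beta_1T}+\beta_2\Big(c_{\max}+\sum_{t\le T}\tilde c_t\Big)+\beta_3\Big).
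\]
\end{quote}

Our base algorithm restarts Algorithm~1 at its rounds $1,2,4,\dots$. The block that starts at round $2^j$ uses $L=2^j$. Every block uses the same $Z$ and confidence $\delta/(3T)$. We set $c_{\max}=3\sqrt T$. For the analysis only, define
\[
\tilde c_t=\begin{cases}\sqrt{\dE}\,c_t&\text{if }\dE C\le T,\\[2pt] c_t\sqrt{T/C}+\sqrt{C/T}&\text{otherwise.}\end{cases}
\]
In both cases $c_t\le\tilde c_t\le c_{\max}$ and $\sum_{t\le T}\tilde c_t\le2\min\{\sqrt{\dE}\,C,\sqrt{CT}\}$.

Suppose that $\sum_{s\le t}\tilde c_s\le Z$. In the first case, $\sqrt{\dE}\,C_t\le Z$. In the second case, $\sqrt{tC_t}\le Z$ by the AM--GM inequality. Every block started by round $t$ has $L\le t$. Hence every round up to $t$ is covered within its block, and summing Lemma~\ref{lem:block} over the blocks gives
\[
\Reg(t)=\otil\big(\sqrt{Kt\Rsq}+\sqrt K\,Z\big).
\]
The realized shortfall exceeds $\Reg(t)$ by at most $2C_t+\otil(\sqrt t)$, by Azuma's inequality, and $C_t\le Z$.

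The quoted theorem thus applies with $\beta_1=\otil(K\Rsq)$, $\beta_2=\otil(\sqrt K)$ and $\beta_3=1$. None of these depends on $C$. The term $\beta_2c_{\max}$ is $\otil(\sqrt{KT})$, and rescaling $\delta$ gives the stated regret bound.

It remains to count the calls. A guess $Z>2T$ can be replaced by $2T$, since every round is then covered anyway. So each round uses $O(K\log T)$ calls, each of size $O(KT)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lpn}}\label{app:lpn}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Bonami's inequality states that $\|f\|_4\le3^{r/2}\|f\|_2$ for polynomials of degree $r$ on the cube \citep[Chapter~9]{odonnell2014}. H\"older's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. Together they yield
\[
\E|e_r|\ge3^{-r}\binom kr^{1/2}\ge3^{-r}(k/r)^{r/2}=(20B/3)^r\ge(6B)^r .
\]

Let $p$ be a real polynomial of degree at most $D$, and let $\|p\|$ be its maximum modulus on $[-1,1]$. We use two classical facts \citep[Chapter~4]{devore1993}. Markov's inequality states that $\|p'\|\le D^2\|p\|$. Bernstein's inequality states that $|p(w)|\le\|p\|\max_\pm|w\pm\sqrt{w^2-1}|^D$ for complex $w$.

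By the first fact, $\|p\|\le2\max_j|p(\rho_j)|$ on the grid $\rho_j=j/D^2$, $|j|\le D^2$. By the second, $|p(w)|\le\|p\|e^{D|w|}$, since $|w|+\sqrt{|w|^2+1}\le e^{|w|}$. Let $p_r$ be the coefficient of $w^r$ in $p$. Cauchy's estimate on the circle of radius $r/D$ gives
\[
|p_r|\le(eB)^r\|p\|\le2(3B)^r\max_j|p(\rho_j)| .
\]
By linear programming duality, there are weights $\omega_j$ with
\[
\sum_j|\omega_j|\le2(3B)^r,\qquad\sum_j\omega_j\rho_j^i=\mathbf 1[i=r]\quad(0\le i\le D).
\]
Rational weights can be found in time $\mathrm{poly}(D)$ by solving this program.

Let $h(z)=\sum_j\omega_j\prod_{i\le k}(1+\rho_jz_i)$. Each product is nonnegative and has mean one, so $\E|h|\le2(3B)^r$. Also $\widehat h(S)=\sum_j\omega_j\rho_j^{|S|}$, which equals $\widehat{e_r}(S)$ for $|S|\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
We take $Q\ge8000$, so that \eqref{eq:cond} implies $N\ge B^3$. Let $r=\lceil N/B^3\rceil$, and take $k,D,h,g$ from Lemma~\ref{lem:witness}. Set
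\begin{gather*}
b=500B^2,\qquad d=\binom kr2^{br},\qquad\zeta=2^{-\lceil N/B\rceil},\qquad W=2(3B)^r,\qquad\lambda=\frac{\zeta}{2^kWd},\\
\gamma=\lambda(6B)^r,\qquad T=\big\lceil(200d^A/\gamma)^A\big\rceil,\qquad C=20\lambda WT=40\cdot2^{-r}\gamma T .
\end{gather*}
The quantities $k$, $br$ and $\log W$ are all $O(B^2r)=O(N/B)$. Hence $dT\le2^{QN/B}$ if $Q$ is large enough in terms of $A$. By \eqref{eq:cond}, $\alpha(dT)\le2^r/Q$. Together with the choice of $T$, this gives
\begin{equation}\label{eq:small}
C\le\alpha(dT)C\le\frac{\gamma T}{200},\qquad\sqrt T\le d^AT^{1-1/A}\le\frac{\gamma T}{200}.
\end{equation}

\emph{Encoding the secret.} Draw independent uniform matrices $G_1,\dots,G_k\in\mathbb F_2^{N\times b}$. For $S\subseteq[k]$, let $G_S$ map $v=(v_1,\dots,v_k)\in(\mathbb F_2^b)^k$ to $\sum_{i\in S}G_iv_i$. If $|S|>D$, then $G_S$ fails to be onto with probability at most $2^{N-bD}\le2^{-k-10}$. Except with probability $2^{-10}$, all these maps are onto. The reduction checks this, and answers arbitrarily if it fails.

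\emph{The linear instance.} A context is generated from uniform $v\in(\mathbb F_2^b)^k$ and $\xi\in\{\pm1\}^k$. Coordinates are indexed by pairs $(U,v')$, where $U\subseteq[k]$ has size $r$ and $v'\in(\mathbb F_2^b)^U$. Define
\[
x_{U,v'}=2^{-k}\,\xi_U\,\mathbf 1[v_i=v_i'\text{ for all }i\in U],\qquad
w^\star_{U,v'}=2^k\lambda\prod_{i\in U}(-1)^{\langle\mathbf s,G_iv_i'\rangle}.
\]
Then $\|x\|_2\le1$ and $\|w^\star\|_2=2^k\lambda\sqrt d\le1$. Let $z_i=\xi_i(-1)^{\langle\mathbf s,G_iv_i\rangle}$. The vector $z$ is uniform on $\{\pm1\}^k$, and
\[
\langle w^\star,x\rangle=\lambda e_r(z),\qquad\E|\langle w^\star,x\rangle|\ge\gamma .
\]

\emph{Simulating one round.} For $|S|>D$, let $\pi_S=\lambda|\widehat g(S)|/\zeta$. For these sets $|\widehat g(S)|=|\widehat h(S)|\le W$, so $\sum_S\pi_S\le1$. With probability $\pi_S$, the reduction does the following:
\begin{enumerate}\itemsep0pt
\item Draw an LPN sample $(\mathbf a,o)$.
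\item Draw $v$ uniformly from the solutions of $G_Sv=\mathbf a$, and draw $\xi$ uniformly.
\item Set $y=\sign(\widehat g(S))\,\xi_S\,o$.
\end{enumerate}
With the remaining probability, it draws $v$, $\xi$ and $y$ uniformly and independently. It shows $x$ to the learner, and pays $ay$ for the action $ax$, where $a\in\{\pm1\}$. None of this requires $\mathbf s$.

In every branch, $(v,\xi)$ is uniform, because $G_S$ is onto. So $(v,\xi)$ is independent of the branch. In the null case, $y$ is uniform and independent of $(v,\xi)$. In the planted case,
\[
\E[y\mid v,\xi]=\sum_{|S|>D}\pi_S\sign(\widehat g(S))\,\zeta z_S=\lambda g(z)=\langle w^\star,x\rangle-\lambda h(z).
\]
This is a round of the linear bandit problem with corruption $\lambda|h(z)|$.

\emph{The test.} Simulate $T$ independent rounds, and let $a_t\in\{\pm1\}$ be the learner's choices. Answer ``planted'' if $\sum_ta_ty_t>\gamma T/2$, and ``null'' otherwise.

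In the null case, $\sum_ta_ty_t$ has mean zero and variance $T$. By Chebyshev's inequality and \eqref{eq:small}, the test is correct with probability at least $0.99$.

In the planted case, let $z^t$ be the value of $z$ in round $t$. Then
\begin{equation}\label{eq:decomp}
\sum_ta_ty_t=\sum_t|\langle w^\star,x_t\rangle|+\sum_ta_t\big(y_t-\lambda g(z^t)\big)-\lambda\sum_ta_th(z^t)-\Reg(T).
\end{equation}
The first sum has mean at least $\gamma T$ and variance at most $T$. The second is a martingale with variance at most $T$. With probability at least $0.98$, they total at least $\gamma T-20\sqrt T\ge0.9\gamma T$.

The expected total corruption is at most $\lambda WT=C/20$. So with probability at least $0.95$, the total corruption is at most $C$. On this event, the third term of \eqref{eq:decomp} is at most $\gamma T/200$ in absolute value. On the same event, the simulation coincides with a valid environment, namely the one that stops corrupting when its budget $C$ would be exceeded. By \eqref{eq:small}, the expected regret in that environment is at most $\gamma T/100$. Its regret is therefore at most $\gamma T/5$ with probability at least $0.95$.

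With probability at least $0.88$, all these events hold and \eqref{eq:decomp} exceeds $\gamma T/2$. Including the choice of the matrices, the test is correct with probability above $0.87$ in both cases. This leaves room to sample the rational probabilities $\pi_S$ to total variation error $1/(100T)$ per round. The running time is $(dT)^A+2^{O(k)}\mathrm{poly}(d,T,N)$, which is at most $2^{QN/B}$ for large $Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lpn}]
We check \eqref{eq:cond} for large $N$, with a sufficiently small constant $c>0$.

For part 1, take $B=\lfloor c(N/\log N)^{1/3}\rfloor$. The left side of \eqref{eq:cond} is at most a fixed power of $N$, while $N/B^3\ge c^{-3}\log N$.

For part 2, take $B=\lfloor cN^{\eta/(2+\eta)}\rfloor$. The logarithm of the left side is $O((N/B)^{1-\eta})$, while $N/B^3\ge c^{-2-\eta}(N/B)^{1-\eta}$.

In both cases the bias $2^{-\lceil N/B\rceil}$ tends to zero, so every constant bias is covered.

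For part 3, fix $B$. The left side is $2^{o(N)}$ and the right side is $2^{\Omega(N)}$.
\end{proof}

\end{document}
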